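# GENERIC LAGRANGIAN-DUAL FUNCTIONS AND THE SEMISMOOTHNESS OF THEIR MOREAU–YOSIDA REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient $g$ of the Moreau–Yosida regularization of the Lagrangian-dual function obtained by relaxing $m$ linear constraints of a smooth program. The remaining constraints are assumed to define a compact set and to satisfy the linear independence constraint qualification. We show that a random perturbation of the objective makes $g$ semismooth at *every* point, without curvature or definability assumptions. For convex data of class $C^{m+2}$, $g$ is piecewise smooth for almost every linear perturbation, and class $C^{m+1}$ does not suffice. For $C^\infty$ data, convex or not, and almost every polynomial perturbation of degree $(m+2)^{m+1}$, both $g$ and the projection onto the epigraph of the dual function are semismooth of an order $\gamma_m>0$ that depends on $m$ alone. For $g$, this order can be taken equal to one if and only if $m\le2$, and it must tend to zero as $m$ grows.

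**Key words.** Lagrangian dual, Moreau–Yosida regularization, semismoothness, transversality, semi-infinite programming

**AMS subject classifications.** 90C31, 49J52, 90C34, 58K40

## 1. Introduction

The object of this paper is the Lagrangian relaxation of the program

$$\min\ f(x)\quad\text{s.t.}\quad Ax=a,\quad x\in\mathcal F:=\{x\in\mathbb R^n: f_i(x)\le0,\ i\in\hat I\},\tag{1}$$

where $\hat I$ is finite, $f$ and the $f_i$ are smooth, and $A\in\mathbb R^{m\times n}$ has rank $m$, $0<m<n$. Whether or not the data are convex, the dual function

$$\varphi(v)=\max\{v^T(Ax-a)-f(x): x\in\mathcal F\}\tag{2}$$

is convex, and usually nonsmooth. For a symmetric positive definite matrix $M$, its Moreau–Yosida regularization

$$\eta(v)=\min_w\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\}\tag{3}$$

has the same minimizers and a Lipschitz gradient $g$. The local speed of Newton-type methods for minimizing $\eta$ is governed by the semismoothness of $g$ [6, 19]. If $g$ is semismooth of order $\gamma$ at a zero where its generalized Jacobians are nonsingular, then the generalized Newton method converges locally with order $1+\gamma$.

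Building on Mifflin, Qi, and Sun [17], Meng, Zhao, Goh, and de Souza [16] established piecewise smoothness of $g$ for three classes of convex programs. These have a linear objective and affine constraints, a linear objective and constraints with positive definite Hessians, or an objective with a positive definite Hessian. They left open the case of general convex data, and they asked when the projection onto $\operatorname{epi}\varphi$ is semismooth.

The broadest result since then is due to Bolte, Daniilidis, and Lewis [3]. They proved that locally Lipschitz maps definable in an o-minimal structure are semismooth, of some positive order in the subanalytic case. This does not apply to general smooth data. Even for polynomial data, it gives no order that is independent of the size of the problem.

We treat both questions of [16] for generic objectives. The set $\mathcal F$ is assumed compact, with linearly independent active gradients. Only $f$ is perturbed, and the conclusions hold simultaneously for all $v$, $a$, and $M$.

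For convex data of class $C^{m+2}$, we show that $g$ is piecewise smooth after almost every linear perturbation (Theorem 1). For class $C^{m+1}$, semismoothness can fail for a set of perturbations of positive measure.

Our main result removes convexity. For arbitrary $C^\infty$ data and almost every polynomial perturbation of degree $(m+2)^{m+1}$, the gradient $g$ and the projection onto $\operatorname{epi}\varphi$ are everywhere semismooth of an order $\gamma_m>0$ (Theorem 2). This order does not depend on the data, on the number of variables, or on the number of inequalities, so the statement goes beyond [3] for polynomial programs as well. The theorem also covers mixed-integer programs, block-separable perturbations, and projections onto convex semi-infinite systems. We then show that $g$ is generically strongly semismooth when $m\le2$, whereas for $m\ge3$ there are stable examples of order at most $1/(2\lfloor(m-1)/2\rfloor)$ (Theorem 3).

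Genericity theorems such as those of Spingarn and Rockafellar [24] and Drusvyatskiy, Ioffe, and Lewis [5] give nondegeneracy at almost every parameter. Here $v$ runs through all of $\mathbb R^m$, and degenerate subproblems cannot be avoided. Their structure has been studied for one parameter by Jongen, Jonker, and Twilt [11], and for maximum functions by Bryzgalova [4] and Matov [14]. We borrow from singularity theory the reduction to polynomial normal forms [1, 22]. Grigoriev [9] and Le Gal [13] showed that Baire-generic restricted smooth functions generate o-minimal structures. That route needs all the data to be generic, and it gives neither a finite-dimensional perturbation nor a uniform order.

Our link between normal forms and semismoothness is a chain rule (Proposition 1). Existing rules of this kind assume a nondegeneracy or regularity condition at the reference point [15, 18, 23]. We show that, for a semialgebraic convex outer function, the necessary regularity holds at all points of almost every slice.

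Section 2 collects the tools. Section 3 treats convex programs, section 4 the chain rule, and section 5 general smooth programs. Section 6 lists what remains open.

## 2. Preliminaries

"Almost every" refers to Lebesgue measure. The following is assumed whenever we speak of problem (1).

*Assumption* 1. $\mathcal F$ is nonempty and compact, and at each of its points the gradients of the active constraints are linearly independent.

**Definition 1.** A locally Lipschitz map $G:\mathbb R^d\to\mathbb R^d$ is *semismooth* at $\bar v$ if it is directionally differentiable there and

$$\sup_{V\in\partial G(v)}|G(v)-G(\bar v)-V(v-\bar v)|=o(|v-\bar v|),\tag{4}$$

where $\partial G$ is Clarke's generalized Jacobian. It is semismooth *of order* $\gamma\in(0,1]$ if the right side can be replaced by $O(|v-\bar v|^{1+\gamma})$, and *strongly semismooth* if $\gamma=1$. It is *piecewise $C^k$* near $\bar v$ if it is there a continuous selection of finitely many $C^k$ maps.

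We use a geometric form of this property, in the spirit of Gfrerer and Outrata [7]. Let $T_\Gamma(z)$ denote the contingent cone.

**Definition 2.** A set $\Gamma$ *has order* $\gamma\in(0,1]$ at $\bar z\in\Gamma$ if

$$\operatorname{dist}(z-\bar z,T_\Gamma(z))=O(|z-\bar z|^{1+\gamma})\quad\text{as }\Gamma\ni z\to\bar z.\tag{5}$$

By Taylor's formula, (5) is invariant under $C^2$ diffeomorphisms.

**Lemma 1.** *For a locally Lipschitz map $G$, the following are equivalent:*

(a) *$G$ is semismooth of order $\gamma$ at $\bar v$;*

(b) *$\operatorname{gph}G$ has order $\gamma$ at $(\bar v,G(\bar v))$;*

(c) *the estimate in* (b) *holds at the points $(v,G(v))$ with $v$ outside a null set.*

*Proof.* Each condition implies that, for almost every $v$ near $\bar v$,

$$|G(v)-G(\bar v)-G'(v)(v-\bar v)|\le C|v-\bar v|^{1+\gamma}.\tag{6}$$

It suffices to derive (a) and (b) from this. For a unit vector $e$, put $\delta_e(t)=(G(\bar v+te)-G(\bar v))/t$. For almost every $e$, (6) gives $|\delta_e'(t)|\le Ct^{\gamma-1}$ almost everywhere. By integration and continuity in $e$,

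$$|\delta_e(t)-\delta_e(s)|\le(C/\gamma)(t^\gamma-s^\gamma)\tag{7}$$

for all $e$ and small $0<s<t$. Thus $G$ is directionally differentiable at $\bar v$.

By (7), every cluster point of $(G(v+\tau(v-\bar v))-G(v))/\tau$ as $\tau\downarrow0$ lies within $C|v-\bar v|^{1+\gamma}$ of $G(v)-G(\bar v)$. This proves (b). It also proves (6) at every point of differentiability, and limits and convex combinations then give (a). ∎

**Lemma 2.** *Suppose that, near $\bar z=(\bar v,G(\bar v))$, the graph of a locally Lipschitz map $G:\mathbb R^d\to\mathbb R^d$ is covered by finitely many $d$-dimensional $C^2$ manifolds, each closed in a neighborhood of $\bar z$. Then $G$ is strongly semismooth at $\bar v$.*

*Proof.* We may discard the manifolds that miss $\bar z$. Almost every $v$ near $\bar v$ is a point of differentiability and a density point of $\{v:(v,G(v))\in S\}$ for one of the remaining manifolds $S$. There the graph and $S$ have the same tangent space. Since $S$ has order one at $\bar z$, Lemma 1(c) holds. ∎

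Let $\psi$ be closed, proper, and convex. The graphs of its proximal map and of the gradient of its Moreau–Yosida regularization are images of $\operatorname{gph}\partial\psi$ under invertible linear maps. We say that *$\psi$ has order $\gamma$* if $\operatorname{gph}\partial\psi$ has order $\gamma$ at each of its points. By Lemma 1, this means that both maps are everywhere semismooth of order $\gamma$, for every $M$. Adding a linear function to $\psi$ does not affect this property.

**Lemma 3.** *For each semialgebraic family $(\psi_\omega)$ of closed proper convex functions on $\mathbb R^N$, there is $\gamma>0$ such that every $\psi_\omega$ has order $\gamma$.*

*Proof.* Let $G_\omega$ be the Euclidean proximal map. Let $\epsilon(\omega,\bar v,r)$ be the supremum of

$$|G_\omega(v)-G_\omega(\bar v)-G_\omega'(v)(v-\bar v)|/|v-\bar v|$$

over points of differentiability with $0<|v-\bar v|\le r$. This function is semialgebraic. It tends to zero with $r$, because semialgebraic Lipschitz maps are semismooth [3].

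For fixed $(\omega,\bar v)$, the graph of $\epsilon(\omega,\bar v,\cdot)$ lies in the zero set of a nonzero polynomial of degree at most $D$, with $D$ independent of $(\omega,\bar v)$. Either $\epsilon$ vanishes for small $r$, or $\epsilon\sim cr^\alpha$ with $\alpha>0$. In the second case two monomials of the polynomial have the same order in $r$, which forces $\alpha\ge1/D$. Take $\gamma=1/D$. ∎

We also use three classical theorems.

**(T)** *Transversality* [8, Chapter II]. Let $O\subset\mathbb R^d\times\mathbb R^s$ be open, $F:O\to\mathbb R^N$ a $C^\infty$ submersion, and $S$ a submanifold of $\mathbb R^N$. Then $F(\cdot,q)$ is transverse to $S$ for almost every $q$. In particular, for almost every $q$ it misses any given semialgebraic set of codimension greater than $d$.

**(W)** *Stratification* [2, section 9.7]. A semialgebraic set is a finite disjoint union of semialgebraic $C^\infty$ manifolds, called strata, with the following property. If $z_k\in S'$, $z_k\to\bar z\in S$, and $T_{z_k}S'\to T$, then $T_{\bar z}S\subset T$.

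**(M)** *Malgrange preparation* [8, Chapter IV]. Let $G_1,\dots,G_k$ be $C^\infty$ germs in $(y,\tau)$ at the origin. Let $E$ be a finite-dimensional space of germs in $y$ that spans the quotient by the ideal generated by the $G_i(\cdot,0)$. Then every germ in $(y,\tau)$ equals $\sum_i\xi_iG_i+\zeta(\tau)(y)$, with $\xi_i$ smooth and $\zeta$ smooth and $E$-valued.

## 3. Piecewise smoothness of $g$ for convex programs

For convex data, Sard's theorem yields the strong second-order condition in all augmented Lagrangian subproblems at once.

**Theorem 1.** *Let $f$ and the $f_i$ be convex and of class $C^r$, where $r\ge m+2$, and let Assumption 1 hold. For almost every $c\in\mathbb R^n$, the problem with objective $f(x)+c^Tx$ has the following property. For all $a$ and $M$, the map $g$ is piecewise $C^{r-1}$ near every point of $\mathbb R^m$, and hence strongly semismooth.*

*Proof.* Let the columns of $Z$ be a basis of $\ker A$. For $I\subset\hat I$, let $X_I$ be the manifold of points where the $f_i$, $i\in I$, vanish and have independent gradients. The map

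$$G_I(x,\lambda)=Z^T\Big(\nabla f(x)+\sum_{i\in I}\lambda_i\nabla f_i(x)\Big)$$

sends the $n$-dimensional manifold $X_I\times\mathbb R^I$ to $\mathbb R^{n-m}$ and is of class $C^{m+1}$. By Sard's theorem [21], for almost every $c$ the vector $-Z^Tc$ is a regular value of every $G_I$. Fix such a $c$.

Given $v$, let $x$ solve

$$\min_{x\in\mathcal F}\ f(x)+c^Tx-v^T(Ax-a)+\tfrac12\|Ax-a\|^2_{M^{-1}}.\tag{8}$$

Its unique multiplier $\lambda\ge0$ satisfies

$$\nabla f(x)+c+\sum_i\lambda_i\nabla f_i(x)=A^Tw,\qquad w=v-M^{-1}(Ax-a).\tag{9}$$

Thus $x$ attains $\varphi(w)$, so $Ax-a\in\partial\varphi(w)$ and $g(v)=Ax-a$.

Put $I=\{i:\lambda_i>0\}$ and $W=\nabla^2f(x)+\sum_i\lambda_i\nabla^2f_i(x)\succeq0$. We claim that $W+A^TM^{-1}A$ is positive definite on $T_xX_I$. If its quadratic form vanishes at $d\in T_xX_I$, then $Wd=0$ and $d=Z\zeta$ for some $\zeta$. Hence

$$\zeta^TDG_I(x,\lambda)(\delta x,\delta\lambda)=d^TW\delta x+\sum_{i\in I}\delta\lambda_i\,d^T\nabla f_i(x)=0$$

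for all $(\delta x,\delta\lambda)$. By (9), $G_I(x,\lambda)=-Z^Tc$, which is a regular value. So $\zeta=0$, proving the claim.

It follows that $x$ is a strict local minimizer of (8), and therefore its only solution. By Assumption 1, $(x,\lambda)$ depends continuously on $v$. At nearby parameters, the active set $J$ contains $I$ and is contained in the active set of $x$. For each such $J$, the system formed by (9), with multipliers supported in $J$, and by $f_i=0$, $i\in J$, has a nonsingular Jacobian at $(x,\lambda_J)$. By the implicit function theorem, the solution of (8) is locally a continuous selection of finitely many $C^{r-1}$ maps. Lemma 2 gives the last assertion. ∎

The smoothness requirement cannot be lowered. The next example combines Grinberg's version [10] of Whitney's example [25] with the loss of curvature under partial minimization studied by Kiselman [12].

*Example* 1. For every $m$ there is a convex problem of class $C^{m+1}$ for which $g$ fails to be semismooth for a set of vectors $c$ of positive measure.

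Choose an integer $N\ge2$, and put $N_0=2^{m+2}N$ and $L=N^mN_0$. For large $N$ we have $(2N)^{m+1}<L$ and $(2N_0)^m<L$. For $D\in\{N,N_0\}$, let $C_D$ be the Cantor set of the numbers $\sum_{j\ge1}2d_j(2D)^{-j}$ with $d_j\in\{0,\dots,D-1\}$. Let $S_D$ take the value $\sum_jd_jL^{-j}$ at such a number. On each gap, extend $S_D$ by a rescaled copy of one smooth step function that is flat at its ends and has positive derivative between them. Outside the convex hull of $C_D$, extend it by constants.

A gap of generation $j$ has length comparable to $(2D)^{-j}$, and the increment of $S_D$ across it is comparable to $L^{-j}$. Hence $S_N$ and $(S_N')^2$ are of class $C^{m+1}$, and $S_{N_0}$ is of class $C^m$. Their derivatives up to these orders vanish on the Cantor sets. For $(y,z)\in\mathbb R^m\times\mathbb R$, define

$$U(y)=N_0\sum_{i=1}^mN^{i-1}S_N(y_i),\qquad f(y,z)=\tfrac K2|y|^2+zU(y)+z^2|\nabla U(y)|^2+\Omega(z),\tag{10}$$

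where $\Omega'=S_{N_0}$. Then $f\in C^{m+1}$, $f_{yz}=(I+4z\nabla^2U)\nabla U$, and $f_{zz}=2|\nabla U|^2+\Omega''$. So $f$ is convex on $\{|z|\le3\}$ for large $K$. To make it convex everywhere, multiply the two middle terms by a cutoff in $z$ equal to one on $[-3,3]$, and add $K\rho(z)$. Here $\rho$ is smooth and convex, vanishes on $[-2,2]$, and has $\rho''\ge1$ off $[-3,3]$.

Take $A(y,z)=y$, $a=0$, $M=I$, and a large ball for $\mathcal F$. The $y$-part of $c$ only translates $g$, so let $c=(0,-\tau)$ with $\tau\in[0,1]$. By (8), we have $g(y+f_y(y,z))=y$ at each interior point where

$$U(y)+2z|\nabla U(y)|^2+\Omega'(z)=\tau.\tag{11}$$

Write the base-$L$ digits of $\tau$ as $d_{0j}+N_0\sum_{i\ge1}N^{i-1}d_{ij}$, with $0\le d_{0j}<N_0$ and $0\le d_{ij}<N$. These digits define a solution $(\bar y,\bar z)\in C_N^m\times C_{N_0}$ of (11).

For almost every $\tau$, there are infinitely many $j$ with $d_{0j}\ge1$ and $d_{1j}\le N-2$. For such $j$, obtain $z^j\in C_{N_0}$ from $\bar z$ by lowering its $j$th digit by one. Let $y_1$ cross the first gap of generation $j$ to the right of $\bar y_1$, keeping the other coordinates of $\bar y$. At both ends of the gap $\nabla U=0$. Moreover, $U-U(\bar y)$ is below $L^{-j}$ at the left end and above $L^{-j}$ at the right end. So (11) has a solution $(y^j,z^j)$ with $y_1^j$ inside the gap.

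At this solution $\Omega''(z^j)=0$, and $\nabla U(y^j)$ is a nonzero multiple of $e_1$. Let $v^j$ and $\bar v$ be the corresponding values of $y+f_y$. By the implicit function theorem, $g$ is differentiable at $v^j$, and

$$g'(v^j)^{-1}=I+f_{yy}-\frac{f_{yz}f_{yz}^T}{f_{zz}}=(K+1)I-\tfrac12e_1e_1^T+o(1).$$

On the other hand, $v^j-\bar v=(K+1)(y^j-\bar y)+o(|y^j-\bar y|)$. Since $y^j-\bar y$ is parallel to $e_1$, condition (4) fails at $\bar v$.

*Remark* 1. The exceptional set in Theorem 1 can be nonempty for $C^\infty$ data. In (10), take $m=1$, $U(y)=e^{-1/y}$ for $y>0$, and $U(y)=0$ otherwise. Let $\Omega'$ be smooth and strictly increasing, with $\Omega'(0)=0$ and $\Omega''(-1/j)=0$ for all $j$. For $\tau=0$, equation (11) has solutions $(y^j,-1/j)\to(0,0)$ with $y^j>0$, and the same computation applies.

## 4. Semismoothness under generic composition

In this section we show that the order of a semialgebraic convex function passes to almost every slice of its composition with a submersion. As in symplectic reduction, the proof uses isotropy to turn a surjectivity condition into an injectivity condition.

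**Proposition 1.** *Let $\Psi$ be a semialgebraic convex function on $\mathbb R^N$ that is either finite or the indicator of a nonempty closed set. Let $O\subset\mathbb R^d\times\mathbb R^s$ be open, and let $b:O\to\mathbb R^N$ be a $C^\infty$ submersion. Suppose that $\operatorname{gph}\partial\Psi$ has order $\gamma$ at each of its points over $b(O)$. Then almost every $q\in\mathbb R^s$ has the following property. If a closed proper convex function $\psi$ agrees with $\Psi(b(\cdot,q))$ on $O_q=\{u:(u,q)\in O\}$, then $\operatorname{gph}\partial\psi$ has order $\gamma$ at each of its points over $O_q$.*

*Proof.* Stratify $\Gamma=\operatorname{gph}\partial\Psi$ as in (W). Write its points as $z=(\beta,\lambda)$, and let $\pi(z)=\beta$. The map $z\mapsto\beta+\lambda$ is a bi-Lipschitz bijection of $\Gamma$ onto $\mathbb R^N$. Hence the strata have dimension at most $N$, and those of dimension $N$ are open in $\Gamma$.

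For any two points of $\Gamma$,

$$\langle\lambda,\beta'-\beta\rangle\le\Psi(\beta')-\Psi(\beta)\le\langle\lambda',\beta'-\beta\rangle.$$

On each stratum, therefore, the form $\langle\lambda,d\beta\rangle$ is the differential of $\Psi\circ\pi$. In particular it is closed, so any two tangent vectors at a point of a stratum satisfy

$$\langle\delta\lambda,\delta\beta'\rangle=\langle\delta\lambda',\delta\beta\rangle.\tag{12}$$

By (T), for almost every $q$ the map $F(u,\lambda)=(b(u,q),\lambda)$ is transverse to all strata. Fix such a $q$ and omit it from the notation. If $z=F(u,\lambda)$ lies in the stratum $S$, transversality says that

$$\xi\perp\pi(T_zS),\quad Db(u)^T\xi=0\quad\Longrightarrow\quad\xi=0.\tag{13}$$

*Step* 1: *multipliers.* If $\Psi$ is an indicator, then $\langle\lambda,d\beta\rangle$ vanishes on each stratum. Applying (13) with $\xi=\lambda$ shows that no nonzero $\lambda\in\partial\Psi(b(u))$ lies in $\ker Db(u)^T$. In both cases, the chain rule [20, Theorem 10.6] therefore gives

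$$\partial\psi(u)=Db(u)^T\partial\Psi(b(u)),\qquad u\in O_q.\tag{14}$$

The multiplier $\lambda$ representing a given $\sigma\in\partial\psi(u)$ is unique. Otherwise there is a segment of multipliers with direction $0\ne\xi\in\ker Db(u)^T$. A subsegment lies in one stratum $S$, so $(0,\xi)$ is tangent to $S$ at some point $z$. Then (12) gives $\xi\perp\pi(T_zS)$, contradicting (13).

The multiplier is locally bounded as a function of $(u,\sigma)$. This follows from local Lipschitz continuity when $\Psi$ is finite, and from the kernel condition above when $\Psi$ is an indicator. Since $\Gamma$ is closed, the multiplier is continuous.

*Step* 2: *small strata.* If $\dim S<N$, then $F^{-1}(S)$ is a manifold of dimension less than $d$. Its image under $(u,\lambda)\mapsto u+Db(u)^T\lambda$ is null. By Lemma 1(c), applied to the proximal map, it suffices to verify (5) at points whose multipliers lead to strata of dimension $N$.

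*Step* 3: *the estimate.* Let $(u_k,\sigma_k)\to(\bar u,\bar\sigma)$ be a sequence of such points, distinct from the limit, with multipliers $\lambda_k\to\bar\lambda$. It suffices to prove (5) along a subsequence. We may assume that all $z_k=F(u_k,\lambda_k)$ lie in one stratum $S'$ and that $T_k=T_{z_k}S'$ converges to a subspace $T$. Let $S$ be the stratum of $\bar z=F(\bar u,\bar\lambda)$. Then $T\supset T_{\bar z}S$, and (12) holds on $T$.

Put $\Delta_k=(u_k-\bar u,\lambda_k-\bar\lambda)$ and $r_k=|\Delta_k|$. Taylor's formula and the hypothesis on $\Gamma$ give

$$\operatorname{dist}(DF(u_k,\lambda_k)\Delta_k,\,T_k)=O(r_k^{1+\gamma}).$$

The range of $DF(\bar u,\bar\lambda)$ is transverse to $T$. So the compositions of $DF(u_k,\lambda_k)$ with the projections onto $T_k^\perp$ have uniformly bounded right inverses. Consequently there are vectors $\delta_k=\Delta_k+O(r_k^{1+\gamma})$ tangent to $F^{-1}(S')$ at $(u_k,\lambda_k)$.

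By (14), the map $K(u,\lambda)=(u,Db(u)^T\lambda)$ sends $F^{-1}(S')$ into $\operatorname{gph}\partial\psi$. Hence

$$DK(u_k,\lambda_k)\delta_k=(u_k-\bar u,\sigma_k-\bar\sigma)+O(r_k^{1+\gamma})$$

is tangent to $\operatorname{gph}\partial\psi$ at $(u_k,\sigma_k)$.

It remains to show that $r_k=O(|(u_k-\bar u,\sigma_k-\bar\sigma)|)$. If not, a subsequence of $\Delta_k/r_k$ converges to $(0,\xi)$ with $|\xi|=1$, $Db(\bar u)^T\xi=0$, and $(0,\xi)\in T$. Then (12) gives $\xi\perp\pi(T_{\bar z}S)$, again contradicting (13). ∎

*Remark* 2. Take $b(v,c)=A^Tv-c$, and let $\Psi$ be the support function of a compact convex semialgebraic set $X$. Suppose that the projection onto $X$ is everywhere semismooth of order $\gamma$. Then so is $g$ for the problem $\min\{c^Tx:Ax=a,\ x\in X\}$, for each $A$ and almost every $c$.

## 5. General smooth programs

We now drop convexity in $x$. It costs nothing to work in a wider setting.

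*Assumption* 2. The set $X\subset\mathbb R^n$ is nonempty and compact. Near each of its points, a $C^\infty$ change of coordinates turns it into a set $\mathbb R_+^k\times\mathbb R^e\times\{0\}$. The function $H\in C^\infty(\mathbb R^n\times\mathbb R^m)$ is convex in its second argument.

Problem (1) with $C^\infty$ data gives $X=\mathcal F$ and $H(x,v)=v^T(Ax-a)-f(x)$. Nonlinear coupling constraints are allowed. So are integer variables, provided that linear independence holds with respect to the continuous ones.

Fix $\nu\ge(m+2)^{m+1}$, and let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $\nu$. For $q\in\mathcal P$, put

$$H_q(x,v)=H(x,v)-q(x),\qquad\varphi_q(v)=\max_{x\in X}H_q(x,v).\tag{15}$$

In (1), this replaces $f$ by $f+q$.

Let $\mu=(m+2)^m$. Jets (Taylor polynomials) of order $r$ at $l$ distinct points can be interpolated in degree $l(r+1)-1$. Hence members of $\mathcal P$ realize arbitrary jets of order $\mu+1$ at any $m+1$ points, and arbitrary jets of order one at any $m+2$ points. This makes the jet maps below submersions.

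### 5.1. Local form of the dual function

A *corner* is a set $Q=\mathbb R_+^{k'}\times\mathbb R^{k''}$. Put $k=k'+k''$. Let $\theta_i=y_i\partial_i$ for $i\le k'$, and let $\theta_i=\partial_i$ otherwise. These generate the vector fields tangent to the boundary hyperplanes of $Q$. For a smooth germ $h$ at $0\in\mathbb R^k$, let $I(h)$ be the ideal generated by the $\theta_ih$. Let $\mathfrak m$ be the ideal of germs vanishing at $0$.

The next two lemmas are versions of standard results on finite determinacy and versal deformations [1, 22]. We prove them in the form needed here.

**Lemma 4.** *Let $1\le k\le m$, and let $\mathcal J$ be the space of polyn$h$ of degree at most $\mu+1$ with $\theta_ih(0)=0$ for all $i$. There is an algebraic set $\mathcal B$ of codimension at least $m+1$ in $\mathcal J$ such that $\mathfrak m^\mu\subset I(h)$ for every germ whose $(\mu+1)$-jet lies in $\mathcal J\setminus\mathcal B$.*

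*Proof.* Let $\mathcal B$ consist of the $h$ for which $I(h)+\mathfrak m^{\mu+1}$ has codimension greater than $\mu$. This is a rank condition on a matrix that is linear in $h$. It therefore defines an algebraic cone in the complexification of $\mathcal J$.

Consider the $(m+1)$-dimensional complex space spanned by the polynomials $\sum_iy_i^j$, $2\le j\le m+2$. If a nonzero member has lowest exponent $j$, then each $\theta_ih$ is a unit times $y_i^j$ or $y_i^{j-1}$. Its ideal thus has codimension at most $j^k\le\mu$. So this space meets the cone only at zero, and the cone has codimension at least $m+1$. The same bound holds for its real points.

If the jet of $h$ lies outside $\mathcal B$, then two consecutive ideals among $I(h)+\mathfrak m^j$, $0\le j\le\mu+1$, coincide. Nakayama's lemma gives $\mathfrak m^\mu\subset I(h)$. ∎

**Lemma 5.** *Let $R(y,\tau)$ be a smooth germ at the origin, and let $h=R(\cdot,0)$. Suppose that $I=I(h)$ has a finite-dimensional complement $E$ consisting of polynomials. Let $h_0$ be a polynomial such that*

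$$h-h_0\in\mathfrak mI,\qquad\theta_i(h-h_0)\in\mathfrak mI\quad\text{for all }i.\tag{16}$$

*Then there are a smooth family of local diffeomorphisms $\Phi_\tau$ preserving $Q$ and a smooth map $b(\tau)\in E$, with $\Phi_0(0)=0$ and $b(0)=0$, such that*

$$R(\Phi_\tau(y),\tau)=h_0(y)+b(\tau)(y),\tag{17}$$

$$Db(0)\tau'\equiv(\partial_\tau R(\cdot,0)\tau')\circ\Phi_0\pmod I.\tag{18}$$

*Proof.* For $t\in[0,1]$ and $\beta\in E$, set

$$R_t(y,\tau,\beta)=(1-t)h_0(y)+tR(y,\tau)+\beta(y),\qquad h_t=R_t(\cdot,0,0).$$

By (16), the vector $(\theta_ih_t)_i$ is obtained from $(\theta_ih)_i$ by a smooth matrix equal to the identity at $y=0$. Hence $I(h_t)=I$, and

$$h-h_0=\sum_i\xi_i^0(y,t)\,\theta_ih_t,\qquad\xi_i^0(0,t)=0.$$

The function $\partial_tR_t-\sum_i\xi_i^0\theta_iR_t$ vanishes when $(\tau,\beta)=0$. It is therefore a combination of the coordinates of $(\tau,\beta)$ with smooth coefficients. Apply (M) to these coefficients near each $t$, and patch with a partition of unity in $t$. This gives

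$$\partial_tR_t=\sum_i\xi_i\theta_iR_t+\zeta(\tau,\beta,t)(y),$$

where $\zeta$ is $E$-valued, and where $\xi_i$ and $\zeta$ vanish along the $t$-axis.

The vector field $\partial_t-\sum_i\xi_i\theta_i-\zeta\cdot\partial_\beta$ annihilates $R_t$, is tangent to the boundary hyperplanes, and has the $t$-axis as a trajectory. Its $\beta$-component does not depend on $y$. Its flow from $t=0$ to $t=1$ is thus a local diffeomorphism

$$(y,\tau,\beta)\mapsto(Y(y,\tau,\beta),\tau,B(\tau,\beta))$$

fixing the origin, and

$$R(Y,\tau)+B(\tau,\beta)(Y)=h_0(y)+\beta(y).$$

Solve $B(\tau,b(\tau))=0$, and put $\Phi_\tau=Y(\cdot,\tau,b(\tau))$. This proves (17).

Now differentiate (17) in $\tau$ at zero. The term containing $\partial_\tau\Phi$ is the derivative of $h_0$ along a field tangent to the boundary hyperplanes. It belongs to $I(h_0)=I$, which proves (18). ∎

Call a function a *model* if it has the form

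$$\Psi(\beta^1,\dots,\beta^l)=\max_{1\le j\le l}\ \max_{y\in Q_j,\ |y|\le\rho}\big(h^j(y)+\beta^j(y)\big),\qquad\beta^j\in E_j.\tag{19}$$

Here $l\le m+1$ and $\rho>0$. Each $Q_j$ is a corner of dimension at most $m$, possibly a point. Each $h^j$ is a polynomial of degree at most $\mu+1$, and $E_j$ is spanned by monomials of degree less than $\mu$, including $1$.

Models are finite convex functions. They form finitely many semialgebraic families, which depend only on $m$.

**Proposition 2.** *Under Assumption 2, the following holds for almost every $q_0\in\mathcal P$ and every $v_0\in\mathbb R^m$. Near $(v_0,q_0)$ we have $\varphi_q(v)=\Psi(b(v,q))$, where $\Psi$ is a model, $b$ is smooth, $b(v_0,q_0)=0$, and $D_qb$ is surjective.*

*Proof.* *Step* 1: *types of maximizers.* Let $x$ attain the maximum in (15). In local coordinates centered at $x$, write $X=\mathbb R_+^k\times\mathbb R^e$, and call $\{0\}\times\mathbb R^e$ the face of $x$. Along the face, the gradient of $H_q$ vanishes and its Hessian is negative semidefinite. The derivatives in the first $k$ coordinates are nonpositive. Say that $(x,v,q)$ has *type* $(k',k'')$ if $k'$ of these derivatives vanish and the Hessian along the face has corank $k''$. The type does not depend on the coordinates.

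Type $(k',k'')$ imposes conditions of codimension at least $e+k'+k''$ on the 2-jet of $H_q$. The pair $(x,v)$, with $x$ in the face, has only $e+m$ degrees of freedom. Similarly, $m+2$ distinct maximizers impose $m+1$ equations beyond stationarity along their faces. Apply (T) in countably many charts. For almost every $q$ and every $v$, there are then at most $m+1$ maximizers, and each has $k'+k''\le m$.

*Step* 2: *elimination of the nondegenerate variables.* Fix a triple of type $(k',k'')$ with $k'+k''\le m$, and split the coordinates as $(s,z,y)$:

- $s$ consists of the boundary coordinates with negative derivative;
- $z$ consists of $e-k''$ face coordinates on which the Hessian is negative definite;
- $y\in Q=\mathbb R_+^{k'}\times\mathbb R^{k''}$ consists of the rest.

Nearby, $H_q$ is strictly decreasing in each $s_i$ and strictly concave in $z$. For fixed $y$, its local maximum is attained at a point $x(y,v,q)$, where $s=0$ and $z$ is the smooth solution of $\partial_zH_q=0$. Put

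$$R(y,v,q)=H_q(x(y,v,q),v).$$

The derivative of $R$ with respect to $q$ in a direction $q'$ is $-q'(x(y,v,q))$. Since $x(\cdot,v,q)$ is an embedding, the interpolation properties of $\mathcal P$ carry over to these derivatives.

Cover the triples of each type by countably many such neighborhoods, centered at triples of that type. In one of them, any maximizer of the same type corresponds to a point $y\in\{0\}\times\mathbb R^{k''}$. Its *reduced germ* $h=R(y+\cdot,v,q)$ has its jet in $\mathcal J$. The set $\mathcal B$ of Lemma 4 has codimension at least $k''+m+1$ in the full jet space. By (T), for almost every $q$ all these reduced germs satisfy $\mathfrak m^\mu\subset I(h)$. For type $(0,0)$ this is trivial.

*Step* 3: *the model.* Let $q_0$ avoid the null sets above, and fix $v_0$. At each maximizer apply Lemma 5 with $\tau=(v-v_0,q-q_0)$. Take for $h_0$ the Taylor polynomial of degree $\mu+1$, so that (16) holds. Take for $E$ a complement of $I(h)$ spanned by monomials of degree less than $\mu$. It contains $1$, because $I(h)\subset\mathfrak m$. Collect the resulting maps into $b$, and choose $\rho$ so small that all the identities (17) hold for $|y|\le\rho$ and small $\tau$.

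Each value occurring in $\Psi(b(v,q))$ is a value of $H_q(\cdot,v)$ on $X$. Conversely, by compactness, all maximizers for $(v,q)$ near $(v_0,q_0)$ lie near the original ones, and so they are represented in (19). Thus $\varphi_q(v)=\Psi(b(v,q))$.

The jets of $\partial_qR$ at the distinct maximizers can be prescribed independently. By (18), $D_qb(v_0,q_0)$ is surjective, and surjectivity persists nearby. ∎

### 5.2. Semismoothness of $g$ and of the projection onto the epigraph

We can now prove the main result.

**Theorem 2.** *For each $m$ there is $\gamma_m\in(0,1]$, depending only on $m$, such that the following statements hold under Assumption 2 for every $\nu\ge(m+2)^{m+1}$.*

(i) *For almost every $q\in\mathcal P$, and for all $a$ and $M$, the gradient of the Moreau–Yosida regularization of $\varphi_q(v)-a^Tv$ is semismooth of order $\gamma_m$ at every point.*

(ii) *For almost every $q\in\mathcal P$, the projection onto $\operatorname{epi}\varphi_q$ is semismooth of order $\gamma_m$ at every point. So is the projection onto*

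$$\{v\in\mathbb R^m:H(x,v)\le q(x)\ \text{for all }x\in X\}$$

*whenever this set is nonempty.*

(iii) *Given finitely many pairs $(X_i,H_i)$ satisfying Assumption 2 with the same $m$, statement* (i) *holds for $\sum_i\max_{x\in X_i}\{H_i(x,v)-q_i(x)\}$ and almost every tuple $(q_i)$ of polynomials of degree at most $\nu$.*

*Proof.* By Lemma 3, there is a common order $\gamma_m$ for all models $\Psi$, for the indicators of their epigraphs, and for the indicators of the nonempty sets $\{\Psi\le0\}$.

Let $\mathcal N$ be the null set of Proposition 2. Cover $\mathbb R^m\times(\mathcal P\setminus\mathcal N)$ by countably many open sets $O$ on which $\varphi_q(v)=\Psi(b(v,q))$ as in that proposition. Proposition 1 excludes one further null set for each $O$. For every remaining $q$, the sets $O_q$ cover $\mathbb R^m$, so $\varphi_q$ has order $\gamma_m$. This proves (i).

For (ii), apply the same argument to the indicator of $\operatorname{epi}\Psi$ with the submersion $(v,t,q)\mapsto(b(v,q),t)$. Then apply it to the indicator of $\{\Psi\le0\}$ with the submersion $b$.

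For (iii), use the function $\sum_i\Psi_i(\beta_i)$ and the map $(b_i(v,q_i))_i$. The proximal map of this function acts blockwise, so the function has order $\gamma_m$. The map is a submersion because each $D_{q_i}b_i$ is surjective. The proof of (i) now applies. ∎

*Remark* 3. Only the exponent is uniform. The constant in the semismoothness estimate depends on the data and on the point.

Without convexity, linear perturbations are not enough.

*Example* 2. Let $\omega(t)=e^{-1/t^2}\sin(1/t)$, with $\omega(0)=0$. On $\mathbb R^2$ consider

$$\psi_\pm(v)=\tfrac12|v|^2\pm v_1,\qquad\psi_0(v)=\tfrac12|v|^2+\omega(v_2).$$

These functions are strongly convex near zero. Their local Legendre transforms are smooth and have strict minima, of value zero, at $\pm e_1$ and $0$, respectively. Choose $f_0\in C^\infty(\mathbb R^2)$ equal to these transforms near the three points and positive elsewhere. Take

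$$f(x)=f_0(x_1,x_2)+x_3^2,\quad\mathcal F=[-2,2]^3,\quad Ax=(x_1,x_2),\quad a=0,\quad M=I.$$

Then $\varphi=\max\{\psi_+,\psi_-,\psi_0\}$ near zero, and $g(0)=0$.

Put $t_j=1/(j\pi)$ and $w^j=(0,t_j)$. For large $j$, the set $\partial\varphi(w^j)$ is a triangle with the interior point $\sigma^j=(0,t_j+\omega'(t_j)/2)$. The proximal map is constant near $v^j=w^j+\sigma^j$, so $g'(v^j)=I$. Therefore

$$|g(v^j)-g(0)-g'(v^j)v^j|=t_j\sim|v^j|/2,$$

and $g$ is not semismooth at zero. A linear perturbation of $f$ only translates $\varphi$ and adds a constant, so it cannot remove this failure.

### 5.3. The order of semismoothness

We finally determine when the generic order of $g$ equals one.

**Theorem 3.** (i) *If $m\le2$, then statements* (i) *and* (iii) *of Theorem 2 hold with order one.*

(ii) *Let $m\ge3$ and $\ell=2\lfloor(m-1)/2\rfloor$. There is a problem* (1)*, with $f\in C^\infty$ and $\mathcal F$ a ball, that has the following property. For each $\nu$ and every $q$ in a neighborhood of zero in $\mathcal P$, there is a point at which $g$ is not semismooth of any order greater than $1/\ell$. In particular, $\gamma_m\le1/\ell$.*

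*Proof.* (i) We refine Step 2 of Proposition 2 by counting the equations that the reduced germs satisfy beyond stationarity along their faces.

- Each maximizer after the first contributes one equation.
- Type $(1,0)$ contributes $j-1$ equations if $h-h(0)\in\mathfrak m^j$.
- Type $(0,1)$ contributes two, because $h''(0)=0$ forces $h'''(0)=0$ at a maximum. It contributes three if also $h''''(0)=0$.
- Type $(2,0)$ contributes two. It contributes three if the determinant or a diagonal entry of the Hessian vanishes.
- Types $(1,1)$ and $(0,2)$ contribute at least three.

By (T), for almost every $q$ the total never exceeds $m$. Normalize the reduced germs by subtracting the maximal value and changing coordinates. Only the following cases remain:

(a) at most three maximizers, all of type $(0,0)$;

(b) one maximizer of type $(0,0)$, and one with $h=-y^2$ on $\mathbb R_+$;

(c) a single maximizer, with $h=-y^2$ or $h=-y^3$ on $\mathbb R_+$, or with $h=-y^4$ on $\mathbb R$;

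(d) a single maximizer with $Q=\mathbb R_+^2$ and $h-h_0\in\mathfrak m^3$, where $h_0=-(y_1^2+\kappa y_1y_2+y_2^2)$, $\kappa>-2$, and $\kappa\ne2$.

In (a)–(c) take $h_0=h$. In (d), the quadratics $\theta_1h_0$ and $\theta_2h_0$ have no common factor, so $\mathfrak mI(h_0)=\mathfrak m^3$. Hence $I(h)=I(h_0)$, condition (16) holds, and we may take $E=\operatorname{span}\{1,y_1,y_2,y_1y_2\}$.

We check the hypothesis of Lemma 2 for these models and small $\beta$. Recall that $\partial\Psi(\beta)$ is the convex hull of the vectors $\lambda$ obtained by evaluating the basis monomials at the maximizers.

In (a), $\Psi$ is polyhedral. In (b), $\Psi=\max\{\beta',\beta_0+(\beta_1^+)^2/4\}$. Its subdifferential graph is covered by those of $\max\{\beta',\beta_0\}$ and $\max\{\beta',\beta_0+\beta_1^2/4\}$. Each of these lies in three closed smooth manifolds of the required dimension, one for each nonempty set of active terms.

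In (c) and (d), omit the constant coefficient. Suppose first that the maximizer $y$ is unique and lies in a given face. Its free coordinates are components of $\lambda$, and the other components of $\lambda$ are polynomials in them. Stationarity expresses the corresponding linear coefficients of $\beta$ as polynomials in these coordinates and the remaining coefficients. So the pairs $(\beta,\lambda)$ lie on a polynomial graph of the required dimension.

Multiple maximizers occur only in three situations, and each again gives a polynomial graph of that dimension.

- For $-y^3$, the maximizers are $0$ and $\beta_2/2$. Then $\beta_1=-\beta_2^2/4$ and $\lambda_2=\beta_2\lambda_1/2$.
- For $-y^4$, they are $\pm\sqrt{\beta_2/2}$. Then $\beta_1=0$ and $\lambda_2=\beta_2/2$.
- In (d) with $\kappa>2$, there is one on each axis. Then $\beta_1=\beta_2=2(\lambda_1+\lambda_2)$ and $\lambda_3=0$.

By Lemma 2, $\operatorname{gph}\partial\Psi$ has order one over a neighborhood of zero. After shrinking the sets $O$, the proof of Theorem 2 applies with $\gamma=1$.

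(ii) Take $n=m+1$, $Ax=(x_1,\dots,x_m)$, and $a=0$, and let $\mathcal F$ be the ball of radius two about the origin. Choose a smooth $f$ that equals

$$x_1^{\ell+2}+\sum_{j=2}^\ell(x_j-x_1^j)^2+\sum_{j>\ell}x_j^2$$

near $0$, equals $|x-e_m|^2$ near $e_m$, and is positive elsewhere. For $q=0$, the reduced families at these two points are

$$-y^{\ell+2}+\sum_{j=1}^\ell v_jy^j+\tfrac14\sum_{j=2}^mv_j^2\qquad\text{and}\qquad v_m+\tfrac14|v|^2.$$

Let $E$ be the space of polynomials $\beta(y)=\sum_{j=0}^\ell\beta_jy^j$. By Lemma 5, for small $(v,q)$,

$$\varphi_q(v)=\chi(v,q)+\Psi_0(b(v,q)),\qquad\Psi_0(\beta)=\max\Big\{0,\ \max_{|y|\le\rho}\big(\beta(y)-y^{\ell+2}\big)\Big\},$$

where $\chi$ is the smooth local maximal value near $e_m$ and $b(0,0)=0$. By (18),

$$D_vb(0,0)v\equiv-v_m+\sum_{j=1}^\ell v_j\Phi_0(y)^j\pmod{y^{\ell+1}}.$$

Since $m>\ell$, this map is onto $E$. For every small $q$, therefore, $b(\cdot,q)$ vanishes at a point where it is a submersion. Over a neighborhood of that point, $\operatorname{gph}\partial\varphi_q$ is the image, under a diffeomorphism, of the product of $\operatorname{gph}\partial\Psi_0$ with a linear space. It remains to bound the order of $\operatorname{gph}\partial\Psi_0$ at $(0,0)$.

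For small $t>0$, define $z_t=(\beta,\lambda)$ by

$$\beta(y)=(\ell+2)t^{\ell+1}y-(\ell+1)t^{\ell+2},\qquad\lambda=t^\ell(1,t,\dots,t^\ell).$$

The function $\beta(y)-y^{\ell+2}$ has a unique, nondegenerate maximum at $t$, of value zero. Thus $z_t\in\operatorname{gph}\partial\Psi_0$ and $|z_t|\sim t^\ell$.

At nearby points of the graph, the inner maximizer is $s=\lambda_1/\lambda_0$, and it satisfies $\sum_jj\beta_js^{j-1}=(\ell+2)s^{\ell+1}$. Differentiating this identity at $z_t$ shows that the functional

$$(\delta\beta,\delta\lambda)\mapsto\sum_{j=1}^\ell jt^{j-1}\delta\beta_j-(\ell+2)(\ell+1)(\delta\lambda_1-t\,\delta\lambda_0)$$

vanishes on the contingent cone. Its norm stays bounded as $t\downarrow0$, and its value at $z_t$ is $(\ell+2)t^{\ell+1}$. Consequently

$$\operatorname{dist}\big(z_t,T_{\operatorname{gph}\partial\Psi_0}(z_t)\big)\ge c\,|z_t|^{1+1/\ell}$$

for some $c>0$, and (5) fails for every $\gamma>1/\ell$. ∎

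## 6. Conclusion

For a compact set $\mathcal F$ with independent active gradients and a generic objective, the regularity of $g$ is controlled by the number $m$ of relaxed constraints. For convex programs, $m+2$ derivatives and a linear perturbation give piecewise smoothness everywhere, and $m+1$ derivatives do not. For general $C^\infty$ programs, a polynomial perturbation makes $g$ and the projection onto $\operatorname{epi}\varphi$ everywhere semismooth, of an order that depends only on $m$. Strong semismoothness of $g$ is generic for $m\le2$ and can fail stably for every $m\ge3$.

These results do not decide semismoothness for a prescribed objective. Our proof also gives no useful numerical value of $\gamma_m$, and we do not know whether the best order decays like $1/m$ or faster. It would be of interest to determine this order and the least degree of perturbation that suffices.

## REFERENCES

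[1] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps, Vol. I*, Birkhäuser, Boston, 1985.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[4] L. N. Bryzgalova, *Singularities of the maximum of a parametrically dependent function*, Funct. Anal. Appl., 11 (1977), pp. 49–51.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[6] M. Fukushima and L. Qi, *A globally and superlinearly convergent algorithm for nonsmooth convex minimization*, SIAM J. Optim., 6 (1996), pp. 1106–1120.

[7] H. Gfrerer and J. V. Outrata, *On a semismooth\* Newton method for solving generalized equations*, SIAM J. Optim., 31 (2021), pp. 489–517.

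[8] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, New York, 1973.

[9] A. Grigoriev, *On o-minimality of extensions of $\mathbb R$ by restricted generic smooth functions*, preprint, 2005.

[10] E. L. Grinberg, *On the smoothness hypothesis in Sard's theorem*, Amer. Math. Monthly, 92 (1985), pp. 733–734.

[11] H. Th. Jongen, P. Jonker, and F. Twilt, *Critical sets in parametric optimization*, Math. Program., 34 (1986), pp. 333–353.

[12] C. O. Kiselman, *How smooth is the shadow of a smooth convex body?*, J. London Math. Soc., 33 (1986), pp. 101–109.

[13] O. Le Gal, *A generic condition implying o-minimality for restricted $C^\infty$-functions*, Ann. Fac. Sci. Toulouse Math., 19 (2010), pp. 479–492.

[14] V. I. Matov, *The topological classification of germs of the maximum and minimax functions of a family of functions in general position*, Russian Math. Surveys, 37 (1982).

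[15] F. Meng, D. Sun, and G. Zhao, *Semismoothness of solutions to generalized equations and the Moreau–Yosida regularization*, Math. Program., 104 (2005), pp. 561–581.

[16] F. Meng, G. Zhao, M. Goh, and R. de Souza, *Lagrangian-dual functions and Moreau–Yosida regularization*, SIAM J. Optim., 19 (2008), pp. 39–61.

[17] R. Mifflin, L. Qi, and D. Sun, *Properties of the Moreau–Yosida regularization of a piecewise $C^2$ convex function*, Math. Program., 84 (1999), pp. 269–281.

[18] B. S. Mordukhovich and R. T. Rockafellar, *Second-order subdifferential calculus with applications to tilt stability in optimization*, SIAM J. Optim., 22 (2012), pp. 953–986.

[19] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., 58 (1993), pp. 353–367.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[21] A. Sard, *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc., 48 (1942), pp. 883–890.

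[22] D. Siersma, *Singularities of functions on boundaries, corners, etc.*, Quart. J. Math. Oxford, 32 (1981), pp. 119–127.

[23] L. Smulansky, T. Hoheisel, and T. T. A. Nghia, *Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations*, preprint, arXiv:2606.00526, 2026.

[24] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[25] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.
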